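# Rounding to a Grid Beats Percentile Mechanisms When Capacity Is Slightly Insufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auricchio, Clough and Zhang study how to place $m$ facilities on $[0,1]$ when their total capacity $K$ is below the number $n$ of agents, who then compete for seats in a First-Come-First-Served game. They ask for mechanisms that are absolutely truthful and Equilibrium Stable (ES). The worst-case ratios of their percentile mechanisms approach $2$ when $n$ is close to $K$. We show that rounding to a fixed grid does much better under the same definitions.

Suppose that the shortage $n-K$ and the largest capacity are both $o(K)$. Then a deterministic mechanism with three sites is absolutely truthful, is ES, and has ratio at most $6/5+o(1)$. If the average capacity is also at least $5$, then $6/5$ is asymptotically optimal among ES mechanisms that round one generalized median per facility to a common set of sites. We do not prove this lower bound for arbitrary mechanisms. In the same regime, a finer grid gives an absolutely truthful mechanism that is ES and has ratio $1+o(1)$ on every profile avoiding finitely many irrational points, and hence on all rational profiles.

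**Keywords:** Facility Location, Mechanism Design, Capacity Constraints, Nash Equilibrium

## 1 Introduction

A planner who opens facilities with too few seats often cannot decide who uses them. Each agent heads for a facility, and each facility admits the closest of those who come. The planner must choose the locations from the agents' reports while anticipating this First-Come-First-Served (FCFS) game.

Auricchio, Clough and Zhang [1] impose two requirements on the planner. A mechanism is *absolutely truthful* if a false report never helps, whichever facilities the other agents choose. It is *Equilibrium Stable* (ES) if all equilibria of the resulting game have the same Social Welfare. For $m$ facilities of capacity $k$ and $n\ge 2mk$ agents, they give a percentile mechanism with both properties and ratio below $1+\frac1{2m-1}$.

When the shortage is small, their mechanisms stack the facilities at one or two locations. At $n=mk+1$, their guarantees tend to $2$ as $m$ and $k$ grow. This paper asks how much of that loss is necessary.

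### Our Contribution

Let $\Delta=n-K$ be the shortage and $k_{\max}$ the largest capacity. We round facility positions to an equally spaced grid, so a single report can make a facility jump. Such jumps are normally manipulable. When $\Delta$ is small, however, we can arrange that an agent who can move a facility off her nearest site is already sure of a seat there. This gives the following results.

- **Three sites.** For arbitrary capacities with $\Delta+k_{\max}=o(K)$, there is an absolutely truthful and ES mechanism with ratio at most $6/5+o(1)$ (Theorem 6). For identical capacities $k$ and $\Delta<k$, the bound is $\frac{6m}{5m-4}$.
- **A matching lower bound within a class.** If also $K\ge5m$, no ES *rounded generalized median mechanism* is asymptotically better (Theorem 8 and Corollary 1). This class contains our mechanisms, all percentile mechanisms, and their variants with phantom or non-anonymous votes.
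- **Rational profiles.** If $\Delta+k_{\max}=o(K)$ and stability is required only on rational profiles, ratio $1+o(1)$ is attainable on those profiles (Theorem 7).
- **Two facilities.** For two facilities of capacity $k$ and $2k<n<3k$, we obtain ratio $\frac{8k}{n+3k}+\varepsilon$ for every $\varepsilon>0$ (Theorem 5). The two-facility analysis in [1] gives about $\frac{4k}{n}$.

For identical capacities, $n=mk+1$ and $m,k\to\infty$, the picture is as follows.

| Absolutely truthful mechanisms | ES required on | Best limiting ratio |
|---|---|---|
| Percentile | all profiles, or only rational ones | $2$ |
| Generalized medians | all profiles | at least $4/3$ |
| Rounded generalized medians | all profiles | $6/5$ |
| Rounded generalized medians | rational profiles | $1$ on those profiles |

### Related Work

Approximate mechanism design for facility location began with Procaccia and Tennenholtz [4]. Generalized medians go back to Moulin [5], and percentile mechanisms to Sui, Boutilier and Sandholm [6]. Capacitated models with enough seats for everyone are studied in [7, 8, 9].

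The FCFS model is due to Aziz, Chan, Lee and Parkes [2], who treat one facility. The closest work to ours is its extension to several facilities in [1]. Auricchio and Zhang [3] later optimized percentile mechanisms for one or two facilities under a known distribution. Our analysis is worst-case.

Rounding a median to a set of sites is a known way to obtain truthful mechanisms without capacities [10, 11]. With a capacity, [2] shows that rounding fails: the dominant-strategy mechanisms for one facility are exactly the generalized medians. That notion lets the other agents' reports differ from their positions. The definition in [1], which we follow, takes their reports to be true, and our mechanisms rely on this.

We borrow from [1] the greedy construction of equilibria and the use of an agent halfway between two facilities to create instability. The fact that pushing a facility away never helps appears in [1, 2]. Theorem 1(b) adapts a standard uniqueness argument for stable matchings [12], and the logarithm in Theorem 7 arises as in greedy matching on the line [13].

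## 2 Setting Statement

There are $n$ agents with positions $\vec x\in[0,1]^n$ and $m\ge2$ facilities with capacities $k_1,\dots,k_m$. We write $K=\sum_jk_j$ and assume $\Delta=n-K\ge1$. A mechanism $M$ maps the reports to positions $\vec y\in[0,1]^m$. The number of *seats* at a point is the total capacity placed there.

### 2.1 First-Come-First-Served Game

Fix a priority order on the agents. One agent *precedes* another at a point $z$ if she is closer to $z$, or equally close and of higher priority.

Each agent picks one facility. Facility $j$ serves the first $k_j$ agents who picked it, in the order of precedence at $y_j$. Agent $i$ gets utility $1-|x_i-y_j|$ if facility $j$ serves her, and $0$ if she is unserved. NE stands for pure Nash Equilibrium, and the Social Welfare (SW) is the sum of the utilities.

The *greedy procedure* scans the pairs (agent, facility location) by increasing distance, breaking ties by the agent's priority. Equally distant pairs of the same agent may be scanned in either order. At the pair $(i,z)$, it seats $i$ at $z$ if she is unseated and $z$ has a free seat. Since $n>K$, every seat is eventually taken.

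**Theorem 1.**

(a) *Every run of the greedy procedure gives the outcome of an NE.*

(b) *Suppose that all facilities lie in $(0,1)$. Suppose also that in some run, whenever an agent is seated, every other location at the same distance from her is already full. Then every NE gives each agent the same utility as this run.*

*Proof.* (a) Distribute the agents seated at each location among its facilities, and let the unseated agents pick any facility. If $i$ is unseated, or if $z$ is closer to her than her seat, then $z$ was full when $(i,z)$ was scanned. All its occupants precede her there. Hence unseated agents displace nobody, and no deviation is profitable.

(b) Take an NE, and suppose that $(i,z)$ is the first seating of the run that the NE does not reproduce. Every other location at distance at most $|x_i-z|$ from $i$ was full at that step, and it has the same occupants in the NE. So $i$ gets less than $1-|x_i-z|$.

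An agent who precedes $i$ at $z$ was seated before $i$. If the NE serves that agent at $z$, then the run also seated her at $z$. There are therefore fewer such agents than seats at $z$. Some facility at $z$ would admit $i$, which is a contradiction. ∎

### 2.2 Mechanism Design Aspects

Let $u_i(\vec x,\vec y;\vec s)$ be the utility of $i$ when the true positions are $\vec x$ and the agents pick the facilities $\vec s$.

**Definition 1** ([1]). A mechanism $M$ is *absolutely truthful* if, for all $i$, $\vec x$, $x_i'$ and $\vec s_{-i}$,
$$\max_{s_i}u_i\big(\vec x,M(\vec x);s_i,\vec s_{-i}\big)\ \ge\ \max_{s_i}u_i\big(\vec x,M(x_i',\vec x_{-i});s_i,\vec s_{-i}\big).$$
It is *ES on $\vec x$* if all NEs for $\vec x$ and $M(\vec x)$ have the same SW, denoted $SW_M(\vec x)$. It is *ES* if this holds on every profile.

Let $SW_{opt}(\vec x)$ be the supremum of the SW over all placements and their NEs, so that $SW_{opt}(\vec x)\le K$. The approximation ratio of an ES mechanism is $ar(M)=\sup_{\vec x}SW_{opt}(\vec x)/SW_M(\vec x)$.

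## 3 Absolutely Truthful and Equilibrium Stable Mechanisms on a Grid

A *grid* consists of sites $z_1<\dots<z_G$ in $(0,1)$ with spacing $2h$, such that $z_1<h$ and $z_G>1-h$. Cell $c$ is $[z_c-h,z_c+h]$ for even $c$ and $(z_c-h,z_c+h)$ for odd $c$. The cells partition $[0,1]$. Alternating closed and open cells ensures that

$$\text{an agent who precedes an agent of cell } c \text{ at } z_c \text{ also lies in cell } c. \tag{1}$$

Let $N_c$ be the number of reports in cells $1,\dots,c$, with $N_0=0$.

**Definition 2.** A *threshold mechanism* is given by a grid and integers $n\ge r_{j,1}\ge\dots\ge r_{j,G-1}\ge1$ for each facility $j$. It places $j$ at the first site $z_c$ with $N_c\ge r_{j,c}$, and at $z_G$ if there is none.

Thus $y_j\le z_c$ if and only if $N_c\ge r_{j,c}$. Call a nonempty cell $c$ *critical* if $N_c=r_{j,c}$ or $N_{c-1}=r_{j,c-1}-1$ for some $j$. Call it *covered* if $z_c$ has at least as many seats as the cell has agents.

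**Theorem 2.** *A threshold mechanism is absolutely truthful if, on every profile, every critical cell is covered.*

*Proof.* Fix an agent $i$ in cell $c$ and the choices $\vec s_{-i}$.

Suppose first that the cell is covered. By (1), the agents who precede $i$ at $z_c$ are fewer than its seats. Some facility at $z_c$ therefore admits her. As $z_c$ is a site nearest to her, no report can give her more.

Otherwise the cell is not critical. Suppose that she reports a cell to her right; the other direction is symmetric. The counts $N_d$ with $d<c$ are unchanged, and the others drop by at most one. The facilities left of $z_c$ stay in place. So do those at $z_c$, since $N_c\ne r_{j,c}$. The remaining facilities lie to the right of $x_i$ and can only move further right.

Hence each old position $y_j$ lies between $x_i$ and the new position $y_j'$. If agent $l$ precedes $i$ at $y_j$, then
$$|x_l-y_j'|\le|x_l-y_j|+|y_j-y_j'|\le|x_i-y_j|+|y_j-y_j'|=|x_i-y_j'|.$$
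Equality throughout requires a tie at $y_j$, which $l$ wins. So $l$ also precedes $i$ at $y_j'$. No facility has become closer to $i$ or easier for her to enter. ∎

The next result shows that jumps must be larger than the shortage.

**Theorem 3.** *In an absolutely truthful threshold mechanism, for every $j$ and $c<G$, the facilities $j'$ with $r_{j',c}=r_{j,c}$ have total capacity greater than $\Delta$. In particular, $G\ge2$ requires $n<2K$.*

*Proof.* Let $r=r_{j,c}$, and let $C(N)$ be the capacity of the facilities $j'$ with $r_{j',c}\le N$. Put the agents at distinct points of $(z_c,z_{c+1})$, with $N$ of them in cell $c$.

Take a greedy NE in which the unserved agents avoid facility $j$. An unserved agent has on her left everyone served at sites up to $z_c$, and on her right everyone else who is served. The unserved agents therefore have ranks $C(N)+1,\dots,C(N)+\Delta$.

Let $N=r$. If $C(r)<r$, some unserved agent lies in cell $c$. By reporting cell $c+1$, she moves facility $j$ from $z_c$ to $z_{c+1}$. There she precedes all its users, so she gains. Hence $C(r)\ge r$.

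The symmetric argument with $N=r-1$ gives $C(r-1)+\Delta\le r-1$. Subtracting yields $C(r)-C(r-1)>\Delta$. ∎

For the rest of this section, assume $n<2K$. Partition the facilities into *bundles* with capacities
$$g=g_1\ge\dots\ge g_L>\Delta,$$
and write $K_b=g_1+\dots+g_b$ and $K_0=0$. The facilities of a bundle are always placed together.

We can ensure $g\le2\Delta+k_{\max}$. Close a bundle as soon as its capacity exceeds $\Delta$, add any leftover facilities to the last bundle, and sort. If every capacity exceeds $\Delta$, we use singletons, so $g=k_{\max}$.

**Mechanism 1** (Rounded Percentile). Fix a grid and an integer $a$ with $0\le a<g_L-\Delta$. Place bundle $b$ at the site of the cell containing the $(K_b-a)$-th smallest report.

**Theorem 4.** *Mechanism 1 is absolutely truthful.*

*Proof.* This is the threshold mechanism in which all thresholds of bundle $b$ equal $K_b-a$. Consider a critical cell containing the agents of ranks $p,\dots,q$. Its site holds consecutive bundles $b,\dots,b'$, and so has $K_{b'}-K_{b-1}$ seats. Since the cell is critical, $q=K_{b'}-a$ or $p=K_b-a$.

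If $q=K_{b'}-a$, then $p>K_{b-1}-a$ gives $q-p+1\le K_{b'}-K_{b-1}$.

If $p=K_b-a$, we use $q<K_{b'}-a+g_b$. For $b'<L$, this holds because $q<K_{b'+1}-a$ and $g_{b'+1}\le g_b$. For $b'=L$, it holds because $q\le K+\Delta$ and $\Delta<g_b-a$. Again $q-p+1\le K_{b'}-K_{b-1}$.

The cell is covered in both cases, and Theorem 2 applies. ∎

### 3.1 Two Sites

**Theorem 5.** *Suppose that all capacities equal $k$ and $\Delta<k$. For every $\varepsilon>0$, there is an absolutely truthful and ES mechanism with ratio at most $\frac{4K}{3K-k+\Delta}+\varepsilon$. For $m=2$, this is $\frac{8k}{n+3k}+\varepsilon$.*

*Proof.* Use Mechanism 1 with singleton bundles, $a=\lfloor(k-1-\Delta)/2\rfloor$, and the sites $\frac12\pm h$, where $\frac14<h<\frac12$. It is absolutely truthful by Theorem 4.

Only agents at $\frac12$ are equidistant from the two sites. Suppose that some site has no more seats than there are agents strictly on its side of $\frac12$. It then fills before any pair at distance $h$ is scanned, and Theorem 1(b) applies.

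Otherwise, every NE serves each agent not at $\frac12$ on her own side. The remaining seats are all taken by agents at $\frac12$, each with utility $1-h$. In both cases the mechanism is ES.

The seats at the left site exceed the population of its cell by at most $a$. At the right site, the excess is at most $k-1-\Delta-a$. Both bounds are at most $(k-\Delta)/2$, and at most one excess is positive because $n>K$.

Run the greedy procedure with the agents at $\frac12$ trying the right site first. Every seat other than the excess ones is taken from distance at most $h$. The excess seats are taken from distance at most $h+\frac12$. Thus $SW_M\ge(1-h)K-(k-\Delta)/4$. Choose $h$ close enough to $\frac14$. ∎

### 3.2 Three Sites

A tie can affect the SW when two sites both have spare seats. We avoid this by keeping all spare seats at the centre.

**Mechanism 2** (Three Sites). Take the sites $\frac12-2h$, $\frac12$ and $\frac12+2h$, where $\frac16<h<\frac14$ and $(h-\frac16)K\le\frac23$. Let $n_c$ be the number of reports in cell $c$. Place bundle $b$

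- at the left site if $n_1\ge K_b$;
- at the right site if $n_3\ge K-K_{b-1}$;
- at the centre otherwise.

The first two conditions cannot both hold, since together they give $n\ge K+g_b>K+\Delta$.

**Theorem 6.** *For arbitrary capacities and $K<n<2K$, Mechanism 2 is absolutely truthful and ES, and*
$$ar(M)\le\frac{6K}{5K-4g+2\Delta}.$$
*In particular, $ar(M)\le\frac65+O\big((\Delta+k_{\max})/K\big)$. For identical capacities $k$ and $\Delta<k$, we have $ar(M)\le\frac{6m}{5m-4}$.*

*Proof.* The mechanism is a threshold mechanism: bundle $b$ has thresholds $K_b$ and $K_{b-1}+\Delta+1$. Let $\kappa_c$ be the number of seats at site $c$. By construction, $\kappa_1\le n_1$ and $\kappa_3\le n_3$. Moreover,
$$\kappa_2-n_2=(n_1-\kappa_1)+(n_3-\kappa_3)-\Delta. \tag{2}$$

*Truthfulness.* If cell 1 is critical, then $n_1=K_b=\kappa_1$ for some $b$. If cell 3 is critical, then $n_3=K-K_{b-1}=\kappa_3$ for some $b$.

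If cell 2 is critical, then $n_1=K_b-1$ or $n_3=K-K_{b-1}-1$ for some $b$. The corresponding bracket in (2) equals $g_b-1\ge\Delta$, and the other bracket is nonnegative. Hence $\kappa_2\ge n_2$. Every critical cell is covered, and Theorem 2 applies.

*Stability.* The agents of an outer cell are at distance less than $h$ from its site, and more than $h$ from the other sites. They are at least as many as its seats. Both outer sites are therefore full before any pair at distance $h$ or more is scanned.

An agent equidistant from two sites is at distance at least $h$ from both, and one of the two is an outer site. If she is seated at that distance, she is seated at the centre and the other site is full. Theorem 1(b) applies.

*Welfare.* All outer seats, and $\min\{\kappa_2,n_2\}$ central seats, are taken from distance at most $h$. The remaining seats are taken from distance at most $\frac12$.

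If $\kappa_2>0$, neither outer site holds all the bundles, so both brackets in (2) are at most $g-1$. At most $2g-2-\Delta$ seats therefore remain, and
$$SW_M\ge(1-h)K-\frac{2g-2-\Delta}{3}\ge\frac{5K-4g+2\Delta}{6}.$$
The last two claims follow from $g\le2\Delta+k_{\max}$ and $g=k$, respectively. ∎

### 3.3 Beyond Three Sites

On a finer grid, instability can occur only when an agent sits exactly halfway between two sites. We are free to choose where these finitely many points are.

**Theorem 7.** *For arbitrary capacities and $K<n<2K$, there are an absolutely truthful mechanism $M$ and a finite set $X$ of irrational numbers with the following property. On every profile with no agent in $X$, the mechanism is ES and*
$$SW_M\ge K-g\Big(2+\tfrac12\ln\tfrac{3K}{g}\Big).$$
*On these profiles, the ratio tends to $1$ as $(\Delta+k_{\max})/K\to0$. For identical capacities $k$ and $\Delta<k$, it is $1+O(\log m/m)$ as $m\to\infty$.*

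*Proof.* Let $G=\lceil K/g\rceil$ and $h=1/(2G-1)$, and choose an irrational $\theta\in(0,h)$. The sites $z_c=\theta+2h(c-1)$ form a grid. Use Mechanism 1 with $a=0$, and let $X$ be the set of midpoints of pairs of distinct sites. All points of $X$ are irrational. Theorem 4 gives truthfulness on all profiles, and Theorem 1(b) gives stability on those avoiding $X$.

Fix such a profile and $t\ge h$. Pause the greedy procedure after it has scanned all pairs at distance at most $t$. Call a site *open* if it has a free seat, and an agent *waiting* if she is unseated. Every open site is more than $t$ away from every waiting agent.

Split the open sites into maximal groups with no waiting agent between the sites of a group. Consecutive groups are more than $2t$ apart, so there are at most $1+\frac1{2t}$ groups.

Let $z_c\le z_d$ be the extreme sites of a group. Every agent in cells $c,\dots,d$ is seated, because she lies between these sites or within $h$ of one of them. Her seat is at one of $z_c,\dots,z_d$, since any other site is farther from her than one of the open sites $z_c,z_d$.

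If the sites $z_c,\dots,z_d$ hold bundles $b,\dots,b'$, their cells contain the agents of ranks $K_b,\dots,K_{b'}$. The number of free seats in the group is thus at most
$$(K_{b'}-K_{b-1})-(K_{b'}-K_b+1)<g.$$

Consequently, at most $g(1+\frac1{2t})$ served agents travel more than $t$. The total distance travelled is at most
$$Kh+\int_h^1g\Big(1+\frac1{2t}\Big)dt\le Kh+g+\frac g2\ln\frac1h.$$
Finally, $K/g\le1/h\le3K/g$. ∎

**Remark 1.** One can instead draw $\theta$ uniformly from $(0,h)$. Every draw is absolutely truthful. On each fixed real profile, stability and the welfare bound then hold with probability one.

## 4 The Limits of Rounding

We now return to deterministic mechanisms that are ES on all profiles. A *generalized median* is a function
$$F(\vec x)=\min_{S\subseteq[n]}\max\big(\{a_S\}\cup\{x_i:i\in S\}\big)$$
with constants $a_S\in[0,1]$.

**Definition 3.** A *rounded generalized median mechanism* places facility $j$ at $\pi(F_j(\vec x))$. Here $F_1,\dots,F_m$ are generalized medians, and $\pi$ maps each point of $[0,1]$ to a nearest point of a nonempty closed set $Z\subseteq[0,1]$.

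The set $Z$ need not be finite or equally spaced. Percentile mechanisms arise with $Z=[0,1]$. Mechanism 1 rounds order statistics. Mechanism 2 rounds the median of $\frac12$ and the reports of ranks $K_{b-1}+\Delta+1$ and $K_b$. All of them belong to the class.

**Theorem 8.** *Let $D=K-m-\Delta$. Every ES rounded generalized median mechanism satisfies*
$$ar(M)\ge\min\Big\{\frac65,\ \frac{K-k_{\max}}{K-\frac29D}\Big\}.$$
*If $Z=[0,1]$, then $ar(M)\ge\frac{K-k_{\max}}{K-D/4}$. For percentile mechanisms, $ar(M)\ge\frac{K-k_{\max}}{K-D/2}$, even if stability is required and the ratio is measured only on rational profiles.*

*Proof.* If some point of $[0,1]$ is at distance at least $\frac16$ from $Z$, putting all agents there gives ratio at least $\frac65$. Assume from now on that there is no such point.

**Step 1: two sites near the centre.** Choose $v\in Z\cap(\frac13,\frac23)$. The class is closed under the reflection $x\mapsto1-x$, because min and max distribute over each other. We may therefore assume $v\ge\frac12$. If $Z=[0,1]$, take $v=\frac12$.

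Let $a_{j,S}$ be the constants of $F_j$. The set $Z$ meets $(v-\frac13,v)$ and contains the finitely many points $\pi(a_{j,S})$. So we can choose $u\in Z\cap(v-\frac13,v)$ with none of these points in $(u,v)$. Note that $3u>3v-1\ge v$.

**Step 2: thresholds.** We use only profiles with $x_1\le\dots\le x_n$. Let $\nu(t)$ be the number of agents with $\pi(x_i)\le t$. Since $\pi$ is nondecreasing, it commutes with min and max. Hence
$$y_j\le t\iff\nu(t)\ge r_j(t). \tag{3}$$
Here $r_j(t)$ is the least $N\ge 0$ such that $\pi(a_{j,S})\le t$ for some $S\subseteq[N]$, and $r_j(t)=n+1$ if there is none.

The function $r_j(t)$ is nonincreasing and is constant on $[u,v)$. Write $r_j=r_j(u)$, $x_0=0$ and $x_{n+1}=1$. For $w\in\{u,v\}$, (3) gives
$$x_{r_j}\le w\ \Rightarrow\ y_j\le w,\qquad x_{r_j}\ge w\ \Rightarrow\ y_j\ge w. \tag{4}$$

For $0\le N\le n$, define
$$C(N)=\sum_{j:\,r_j\le N}k_j,\qquad E(N)=C(N)-N.$$
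Let $\vec x^{\,N}$ be the profile with the first $N$ agents at $0$ and the others at $1$. By (4), the placement $M(\vec x^{\,N})$ has $C(N)$ seats in $[0,u]$ and all other seats in $[v,1]$.

Call a rank $\ell\in[n]$ *free* if it equals no $r_j$. There are at least $n-m$ free ranks, and each satisfies $E(\ell)=E(\ell-1)-1$. For a free rank, consider the conditions

- (L1) $E(\ell-1)>0$;
- (L2) $E(\ell-1)>E(N)$ for some $N<\ell-1$;
- (R1) $E(\ell)<-\Delta$;
- (R2) $E(\ell)<E(N')$ for some $N'>\ell$.

We claim that no free rank satisfies both an L condition and an R condition. Suppose that $\ell$ does, and fix one condition of each kind. Steps 3 and 4 derive a contradiction.

**Step 3: a profile with a tie.** Conditions (L1) and (R1) are incompatible. In the other cases, choose $\alpha<\beta$ in $Z$ as follows.

- Under (L2) and (R2), take $\alpha=u$ and $\beta=v$.
- Under (L1) and (R2), take $\beta=v$. Let $\alpha\le u$ be the rightmost position in $M(\vec x^{\,\ell-1})$ of a facility with $r_j<\ell$.
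- Under (L2) and (R1), let $\beta\ge v$ be the leftmost position in $M(\vec x^{\,\ell})$ of a facility with $r_j>\ell$. Take $\alpha=u$ if $\beta=v$, and $\alpha=v$ otherwise.

Let $\eta=(\beta-\alpha)/2$. The inequalities $3u>v$ and $\frac12\le v<\frac23$ give $\alpha>\eta$ under (L2), and $1-\beta>\eta$ under (R2).

Put agent $\ell$ at $(\alpha+\beta)/2$. Under (L2), put agents $N+1,\dots,\ell-1$ at $\alpha$. Under (R2), put agents $\ell+1,\dots,N'$ at $\beta$. Put all remaining agents before $\ell$ at $0$, and all remaining agents after $\ell$ at $1$. We call these last two sets the *crowds*.

The facilities with $r_j<\ell$ lie in $[0,\alpha]$, and $\alpha$ still has a free seat when the greedy procedure reaches agent $\ell$. We check this in each case.

- Under (L2), (4) places these facilities in $[0,\alpha]$, with at least $C(\ell-1)-C(N)>\ell-1-N$ seats at $\alpha$. The $\ell-1-N$ agents at $\alpha$ are the only agents other than $\ell$ within distance $\eta$ of it.
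- Under (L1), compare the profile with $\vec x^{\,\ell-1}$. The count $\nu(t)$ is unchanged for $t<\alpha$ and has not decreased for $t\ge\alpha$. By (3), these facilities have not moved. Only the crowd at $0$ can reach $\alpha$ before agent $\ell$. It fills seats from left to right and has $\ell-1<C(\ell-1)$ members.

Symmetrically, the facilities with $r_j>\ell$ lie in $[\beta,1]$, and $\beta$ has a free seat at that moment. So there are two greedy runs, one seating $\ell$ at $\alpha$ and the other at $\beta$. Both give NEs by Theorem 1(a). Agents outside the crowds have the same utility in both.

**Step 4: the tie changes the welfare.** Let $s_1\le\dots\le s_T$ be the positions of the seats that go to the crowds. The lists for the two runs differ in one entry $s_\lambda$, which is $\alpha$ in one run and $\beta$ in the other.

The crowd at $0$ takes the first $\tau$ seats, for some $\tau$, and the crowd at $1$ takes the rest. Their total utility is
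$$f(\tau)=\sum_{i\le\tau}(1-s_i)+\sum_{i>\tau}s_i,$$
which is concave in $\tau$. Call $\tau\in\{0,\dots,T\}$ *admissible* if the two crowds have at least $\tau$ and $T-\tau$ members, respectively. A seat goes to the strictly farther crowd only when the nearer crowd is exhausted. Each run therefore maximizes its function $f$ over the admissible values.

Write $f_\alpha$ and $f_\beta$ for the functions with $s_\lambda=\alpha$ and $s_\lambda=\beta$. Then
$$f_\alpha(\tau)-f_\beta(\tau)=\begin{cases}-2\eta&\text{if }\tau<\lambda,\\ \phantom{-}2\eta&\text{if }\tau\ge\lambda.\end{cases}$$
The two maxima thus differ unless both $\lambda-1$ and $\lambda$ are admissible. Condition (L1) forces $\tau<\lambda$, and (R1) forces $\tau\ge\lambda$.

We are left with (L2) and (R2), with both values admissible. Here $\alpha=u$ and $\beta=v\ge\frac12$. If $u>\frac12$, both functions attain their maxima at some $\tau<\lambda$, so the maxima differ. If $u\le\frac12$, the maxima are $f_\alpha(\lambda)$ and $f_\beta(\lambda-1)$, whose difference is $1-u-v$.

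It remains to treat $u+v=1$. Move the left crowd from $0$ to a point $\delta$ with $0<\delta<\min\{u-\eta,\,v-u\}$. Step 3 still applies, with the same values of $T$ and $\lambda$. Seats in $[0,u]$ are nearer to the left crowd, and seats in $[v,1]$ are nearer to the right crowd. Since $\lambda-1$ and $\lambda$ are admissible, in both runs each of the $T$ seats goes to its nearer crowd. The two welfares differ by $(1-u+\delta)-v=\delta>0$.

In every case the mechanism fails to be ES. This proves the claim.

**Step 5: counting.** If a free rank $\ell$ fails both L conditions, then $E(\ell)$ is negative and smaller than all earlier values of $E$. Since $E$ is integer-valued, there are at most $-\min E$ such ranks.

If a free rank $\ell$ fails both R conditions, then $E(\ell-1)$ exceeds $-\Delta$ and all later values of $E$. There are at most $\max E+\Delta$ such ranks.

Set $p=\max E$ and $q=-\min E-\Delta$. Both are nonnegative, since $E(0)\ge0$ and $E(n)\le-\Delta$. By the claim, $n-m\le p+q+2\Delta$, that is,
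$$p+q\ge D.$$

**Step 6: the welfare loss.** If $E(N)=p$, then on $\vec x^{\,N}$ at least $p$ seats in $[0,u]$ are empty or taken from $1$. So $SW_M\le K-p(1-v)$.

If $E(N)=-\Delta-q$, there are $n-N+q$ seats in $[v,1]$. At least $q$ of them are empty or taken from $0$, so $SW_M\le K-qv$. Moreover,
$$\max\{p(1-v),\,qv\}\ge v(1-v)(p+q).$$
The factor $v(1-v)$ is at least $\frac29$, and it equals $\frac14$ when $Z=[0,1]$.

On any profile $\vec x^{\,N}$, we have $SW_{opt}\ge K-k_{\max}$. To see this, place facilities at $0$ as long as their total capacity is at most $N$, and place the rest at $1$. At least $K-k_{\max}$ agents are then served at distance zero. This proves the first two bounds.

A percentile mechanism places every facility at $0$ or $1$ on $\vec x^{\,N}$. The loss is then at least $\max\{p,q\}\ge D/2$. For such a mechanism we may choose $u$ rational, and then every profile used above is rational. ∎

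**Corollary 1.** *Along any sequence of instances with $K\ge5m$ and $(\Delta+k_{\max})/K\to0$, the best ratio of an absolutely truthful and ES rounded generalized median mechanism tends to $\frac65$.*

*Proof.* Theorem 6 gives the upper bound. In Theorem 8, we have $D/K\ge\frac45-o(1)$. The second term of the minimum is therefore at least $\frac{45}{37}-o(1)$, and $\frac{45}{37}>\frac65$. ∎

## 5 Conclusion and Future Works

The factor $2$ that percentile mechanisms lose under a small shortage is not forced by absolute truthfulness and equilibrium stability. When the shortage and the largest capacity are small relative to the total capacity, three fixed sites achieve $6/5+o(1)$. For average capacity at least $5$, no rounded generalized median mechanism does asymptotically better. The remaining loss comes from exact ties, and it vanishes if stability is required only on rational profiles.

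Two questions remain open here. The first is whether $6/5$ is a lower bound for all deterministic absolutely truthful and ES mechanisms, since our proof uses the structure in Definition 3. The second is the optimal ratio when $\Delta$ is a constant fraction of $K$, where Theorem 3 forces every jump of a threshold mechanism to be large.
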